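\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\pleq}{\preccurlyeq}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Succinct Edge Partitions of Arbitrary Circulant Graphs\\ with Optimal Spectral Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Marcus--Spielman--Srivastava theorem, a graph whose edges have effective resistance at most $\alpha$ splits into two subgraphs that spectrally approximate half of it with error $O(\sqrt{\alpha})$. Recent algorithms find such a partition in time polynomial in the number $n$ of vertices. A circulant graph of degree $d$, however, is specified by only $O(d\log n)$ bits. Gavva and Zhang showed how to partition it in time polynomial in $d$ when its generators form an arithmetic progression.

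We remove the assumption on the generators. For every $d$-regular circulant graph, a randomized algorithm with expected running time $\poly(d,\log n)$ outputs a short description of an edge partition. With probability at least $1-e^{-\sqrt d}$ its error is $O(1/\sqrt d)$, which is optimal up to a constant. The side of any edge is found with $O(1)$ arithmetic operations and one table lookup. The two subgraphs need not be circulant, and in general they cannot be. The algorithm extends to Cayley graphs of abelian groups of fixed rank and of $\Z_q^m$ with $q$ prime.

When the generators form a proper generalized arithmetic progression of fixed rank, we also give an explicit, deterministic partition of the generators themselves with error $O(1/\sqrt d)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava (MSS) has the following consequence for graphs.

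\begin{theorem}[\cite{MSS15,Sri13}]\label{thm:mss}
Suppose every edge of an undirected graph $X=(V,E)$ has effective resistance at most $\alpha$. Then $E$ has a partition $E_1\cup E_2$ for which the Laplacian matrices of $X_i=(V,E_i)$ satisfy
\begin{equation}\label{eqn:error}
\frac{1-\epsilon}{2}\,L_X\pleq L_{X_i}\pleq\frac{1+\epsilon}{2}\,L_X,\qquad i\in\{1,2\},
\end{equation}
with $\epsilon=O(\sqrt\alpha)$.
\end{theorem}

We call the least $\epsilon$ satisfying \eqref{eqn:error} the \emph{error} of the partition. The original proof gave no efficient algorithm, and for years the best running time was subexponential \cite{AOSS18}. In 2026, polynomial-time algorithms were found by Ezeunala and Jiang \cite{EJ26}, Kathuria \cite{Kat26a}, and Jadbabaie, Saberi and Sra \cite{JSS26}, among others. They compute a sign for every edge, in time polynomial in $n=\abs V$.

For a circulant graph this can be exponential in the length of the input. The graph $X(\Z_n,S)$ is determined by $n$ and by its $d=\abs S$ generators. Gavva and Zhang \cite[Theorem 1.2]{GZ25} treated the case $S=\{\pm a_1,\dots,\pm a_k\}$ where $a_1,\dots,a_k$ is an arithmetic progression. Their randomized algorithm partitions the generators with error $O(1/\sqrt k)$ in time $\poly(k)$. They also proved that for certain lacunary sets no partition of the generators attains the MSS bound, and they noted that such graphs call for other methods.

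In fact one generator off the progression is already an obstruction. Let $n=4M$ and $S=\pm\{1,\dots,k-1,M\}$ with $M\ge k$. At the frequency $2\pi/n$, the pair $\pm M$ contributes $2$ to the Laplacian eigenvalue and all other generators together contribute $O(k^3/M^2)$. So every partition of the generators has error $1-O(k^3/M^2)$. An algorithm for general circulant graphs must therefore separate edges that come from the same generator. We show that this can be done without writing the graph down.

\subsection{Our Results}

Our main theorem makes no assumption on $n$ or on the generators.

\begin{theorem}\label{thm:main}
Let $S\subseteq\Z_n\setminus\{0\}$ be any symmetric set of size $d\ge1$, and let $X=X(\Z_n,S)$. A randomized algorithm with expected running time $\poly(d,\log n)$ outputs an integer $N=O(d^4)$, a multiplier $\xi\in\Z_n$, and a table $y$ of $O(d^5)$ signs with the following property. Let
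\[
h(v)=\left\lfloor \frac{N\,(\xi v \bmod n)}{n}\right\rfloor,
\]
and put an edge $\{u,v\}$ in $E_1$ if $y(h(u),h(v))=1$ and in $E_2$ otherwise. With probability at least $1-e^{-\sqrt d}$, this partition has error $O(1/\sqrt d)$. All implied constants are absolute.
\end{theorem}

In a $d$-regular graph, $\alpha\ge1/d$ and every partition has error at least $1/(2\sqrt d)$ (Fact~\ref{fac:lower}). Hence Theorem~\ref{thm:main} matches Theorem~\ref{thm:mss} and is optimal, up to constants. Its running time is polynomial in the input length. For $d=\poly(\log n)$, this is $\poly(\log n)$, whereas the general algorithms take time $\poly(n)$. The algorithm does not certify its output, and we do not know how to make it deterministic.

Our second result concerns partitions into two \emph{circulant} graphs. For arithmetic progressions no search is needed, and the same holds for progressions of higher rank. Let $\varepsilon_0,\varepsilon_1,\dots$ be the Rudin--Shapiro signs, defined by $\varepsilon_0=1$, $\varepsilon_{2j}=\varepsilon_j$ and $\varepsilon_{2j+1}=(-1)^j\varepsilon_j$.

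\begin{theorem}\label{thm:gap}
Let $G$ be a finite abelian group, and let $a,b_1,\dots,b_r\in G$. For integer vectors $m$ with $0\le m_i<k_i$, let $a_m=a+m_1b_1+\dots+m_rb_r$, and let $k=k_1\cdots k_r$. Assume the $2k$ elements $\pm a_m$ are distinct, and let $S$ be the set of them. Put $\pm a_m$ in $S_1$ if $\varepsilon_{m_1}\cdots\varepsilon_{m_r}=1$ and in $S_2$ otherwise. Then the partition of $X(G,S)$ into $X(G,S_1)$ and $X(G,S_2)$ has error at most $2\cdot200^r/\sqrt k$.
\end{theorem}

For $r=1$ this gives the conclusion of \cite[Theorem 1.2]{GZ25} deterministically, in $O(k)$ operations, with signs that do not depend on the progression.

Finally, Theorem~\ref{thm:cayley} extends Theorem~\ref{thm:main} to arbitrary generators in two further classes of groups: products of a fixed number of cyclic groups, and $\Z_q^m$ for every prime $q$ and every $m$.

\subsection{Our Approaches}

\paragraph*{From relative error to absolute bounds}
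Represent a partition by edge signs $x$. Like \cite{GZ25}, we treat small and large Laplacian eigenvalues separately. Since $x$ is not translation invariant, the signed Laplacian now couples different eigenspaces. On large eigenvalues it suffices to bound the signed adjacency matrix and the signed degrees. For small eigenvalues, we use that the eigenvectors barely move under translation by a typical generator. This lets us replace the signs by their averages over neighborhoods, at the cost of a factor of two. The outcome is four sufficient conditions that do not mention the spectrum of $X$, three of which are local.

\paragraph*{A small model of the graph}
Independent signs fail when $n$ is large, because some vertex then has all its edges on one side. We instead pull back a signing from a Cayley graph $Y$ with $\poly(d)$ vertices. The group $\Z_n$ may have no proper quotient, so we map it to a circle and round. The rounding creates carries, but only $\poly(d)$ local patterns of them. Moreover, $X$ is an induced subgraph of an abelian lift of $Y$. This bounds the signed adjacency matrix of $X$ by a maximum of $2^{O(d)}$ small matrix norms, whatever the value of $n$.

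\paragraph*{Signing the model}
The algorithm never examines these $2^{O(d)}$ matrices. It runs the Gram--Schmidt walk once, to enforce $\poly(d)$ linear constraints. The resulting signs are subgaussian, which is enough for a union bound over all the matrices.

\subsection{Related Works}

\paragraph*{Higher-rank partitions and Cayley sparsifiers}
Partitioning generators is a higher-rank version of the Kadison--Singer problem. The general bound of \cite{Kat26b} for that problem carries a factor $\sqrt{\log(\mathrm{rank})}$, and here the rank can be $n-1$. Basu, Kothari, Meka and Tudose \cite{BKMT26} sparsify abelian Cayley graphs to $O(\epsilon^{-2}\log n)$ generators in time $\poly(n,1/\epsilon)$. Their generators are reweighted, so they do not obtain partitions.

\paragraph*{Signings and lifts}
Signings with small adjacency norm were studied by Bilu and Linial \cite{BL06}, and Huang \cite{Hua19} gave an explicit one for the hypercube. Such a bound is one of our four conditions. Decomposing an abelian lift by characters is standard; see \cite{ACKM19,JMOPT22}.

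\paragraph*{Discrepancy minimization}
The algorithm of \cite{GZ25} uses the partial coloring method of \cite{LM15} together with Bernstein's inequality, which we also use for Theorem~\ref{thm:gap}. Our sampler is that of \cite{BDGL18}. Appending an identity block to its input comes from \cite{HSSZ24}, and combining subgaussian signs with Talagrand's theorem comes from \cite{DGLN16}. Dyadic decomposition of boxes is classical in geometric discrepancy \cite{Mat99}. The map $h$ is a form of multiplicative hashing, in the tradition of \cite{CW79}.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and states the results we quote. Sections~\ref{sec:alg} and~\ref{sec:gap} prove Theorems~\ref{thm:main} and~\ref{thm:gap}. Section~\ref{sec:cayley} treats other abelian groups. The appendix contains three elementary proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $\T=\R/\Z$. For $\theta\in\T^r$, let $\norm\theta_\T$ be the largest distance from a coordinate of $\theta$ to an integer.

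\subsection{Signings and Cayley Graphs}

A \emph{signing} of $X=(V,E)$ is a map $x:E\to\{\pm1\}$, and we write $x(u,v)=x(v,u)$ for its value on $\{u,v\}$. It represents the partition $E_1=x^{-1}(1)$, $E_2=x^{-1}(-1)$. Let $L=L_X$ and
\[
L_x=L_{X_1}-L_{X_2}=D_x-A_x,
\]
where $A_x$ is the signed adjacency matrix and $D_x$ is the diagonal matrix of its row sums. The error of $x$ is the least $\epsilon$ with $-\epsilon L\pleq L_x\pleq\epsilon L$. It never exceeds $1$. The next fact is essentially in \cite[Section 2]{GZ25}; see the appendix.

\begin{fact}\label{fac:lower}
In a $d$-regular graph, some edge has effective resistance at least $1/d$, and every signing has error at least $1/(2\sqrt d)$.
\end{fact}

Let $G$ be an abelian group of order $n$, and let $S=-S\subseteq G\setminus\{0\}$ have size $d$. The Cayley graph $X(G,S)$ has vertex set $G$ and edges $\{v,v+s\}$ for $s\in S$. It is \emph{circulant} if $G=\Z_n$. Each character $\chi$ of $G$ is an eigenvector of $L$ with eigenvalue $\sum_{s\in S}(1-\operatorname{Re}\chi(s))$. Put $x_s(v)=x(v,v+s)$ and $\nabla_sf(v)=f(v+s)-f(v)$. For $f:G\to\R$,
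\begin{equation}\label{eqn:forms}
(L_xf)(v)=-\sum_{s\in S}x_s(v)\nabla_sf(v),\qquad
f^\top L_xf=\frac12\sum_{s\in S}\sum_{v\in G}x_s(v)\,(\nabla_sf(v))^2 .
\end{equation}
Taking $x\equiv1$ gives the corresponding formulas for $L$.

\subsection{Subgaussian Vectors}

A random vector $Z$ is \emph{$\kappa$-subgaussian} if $\E e^{\langle\theta,Z\rangle}\le e^{\kappa^2\norm\theta^2/2}$ for all $\theta$. In that case
\begin{equation}\label{eqn:tail}
\Pr\left(\abs{\langle\theta,Z\rangle}>t\right)\le2\exp\left(-\frac{t^2}{2\kappa^2\norm\theta^2}\right).
\end{equation}

\begin{theorem}[Gram--Schmidt walk {\cite[Theorem 1.3]{BDGL18}}]\label{thm:gsw}
Given vectors $b_1,\dots,b_m$ of norm at most $1$, a polynomial-time randomized algorithm outputs $y\in\{\pm1\}^m$ such that $\sum_iy_ib_i$ is $\sqrt{40}$-subgaussian.
\end{theorem}

\begin{theorem}[Talagrand; see {\cite[Theorem 4.1]{LMPV17}}]\label{thm:tal}
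Let $Z\in\R^m$ be $\kappa$-subgaussian, let $\Theta\subseteq\R^m$ be a bounded set containing $0$, and let $g$ be a standard Gaussian vector. For every $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\sup_{\theta\in\Theta}\langle\theta,Z\rangle\le O(\kappa)\Big(\E\sup_{\theta\in\Theta}\langle\theta,g\rangle+t\sup_{\theta\in\Theta}\norm\theta\Big).
\]
\end{theorem}

\begin{theorem}[Special case of {\cite[Theorem 3.1]{BvH16}}]\label{thm:bvh}
Let an $m\times m$ matrix have independent standard Gaussian entries in a fixed set of positions, at most $D$ in each row and column, and zeros elsewhere. Its expected spectral norm is $O(\sqrt D+\sqrt{\log m})$.
\end{theorem}

\section{An Efficient Algorithm for Partitioning Arbitrary Circulant Graphs}\label{sec:alg}

We prove Theorem~\ref{thm:main} in a form that also serves Section~\ref{sec:cayley}. Fix $X=X(G,S)$, and let
\[
\Delta=\{s-t: s,t\in S\cup\{0\},\ s\ne t\},\qquad\text{so that }\abs\Delta\le2d^2 .
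\]
Let $K$ be a finite product of finite cyclic groups, and let $N\ge4$ be an integer. A pair of homomorphisms $\phi_0:G\to K$ and $\phi:G\to\T^r$ is \emph{$N$-separating} if every $g\in\Delta$ satisfies
\[
\phi_0(g)\ne0\quad\text{or}\quad\norm{\phi(g)}_\T\ge2/N .
\]
For circulant graphs, $K$ will be trivial and $r=1$.

\begin{theorem}\label{thm:general}
Fix integers $r,c\ge1$. Suppose $(\phi_0,\phi)$ is $N$-separating and $\abs KN^r\le d^c$. Let $H=K\times\Z_N^r$ and $h(v)=(\phi_0(v),\lfloor N\phi(v)\rfloor)\in H$. Given the values of $\phi_0$ and $\phi$ on $S$, a randomized algorithm with expected running time $\poly(d,\log n)$ outputs a signing $y$ of a graph on $H$ of degree at most $2^rd$ such that
\[
x(u,v)=y(h(u),h(v))
\]
is a signing of $X$. With probability at least $1-e^{-\sqrt d}$, the error of $x$ is $O(1/\sqrt d)$. The implied constants and the polynomial depend only on $r$ and $c$.
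\end{theorem}

\subsection{Sufficient Conditions for the Signs}

For $v\in G$, let $B_v$ be the $S\times S$ matrix with $(t,s)$ entry $x_s(v+t)$.

\begin{lemma}\label{lem:conditions}
Suppose a signing $x$ of $X(G,S)$ satisfies the following for all $v\in G$ and $s\in S$:
\begin{itemize}
\item[(C1)] $\norm{A_x}\le\gamma\sqrt d$;
\item[(C2)] $\big|\sum_{t\in S}x_t(v)\big|\le\gamma\sqrt d$;
\item[(C3)] $\norm{B_v}\le\gamma\sqrt d$;
\item[(C4)] $\big|\sum_{t,t'\in S}x_s(v+t+t')\big|\le\gamma d^{3/2}$.
\end{itemize}
Then $x$ has error at most $22\gamma/\sqrt d$.
\end{lemma}

Let $U\subseteq\R^G$ be the span of the eigenvectors of $L$ with eigenvalue at most $d/8$. Translations commute with $L$, so $U$ is invariant under every $\nabla_s$. Let $U^m$ be the space of functions $F:G\to\R^m$ with all coordinates in $U$. For a function $M$ from $G$ to real symmetric $m\times m$ matrices, define
\[
\langle F,F'\rangle_M=\sum_vF(v)^\top M(v)F'(v),\qquad
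\nu(M)=\max_{F\in U^m,\ \norm F=1}\abs{\langle F,F\rangle_M},
\]
and let $(\Phi M)(v)=\frac1d\sum_{t\in S}M(v+t)$. Clearly $\nu(M)\le\max_v\norm{M(v)}$. Since the form is symmetric, $\abs{\langle F,F'\rangle_M}\le\nu(M)\norm F\norm{F'}$ on $U^m$.

\begin{claim}\label{clm:average}
$\nu(M)\le2\,\nu(\Phi M)$.
\end{claim}

\begin{proof}
Let $F\in U^m$ be a unit vector with $\abs{\langle F,F\rangle_M}=\nu(M)$. Shifting the summation variable and using $S=-S$ and $\sum_t\nabla_tF=-LF$, we get
\begin{align*}
\langle F,F\rangle_{\Phi M}
&=\frac1d\sum_{t\in S}\langle F+\nabla_tF,\,F+\nabla_tF\rangle_M\\
&=\langle F,F\rangle_M-\frac2d\langle F,LF\rangle_M+\frac1d\sum_{t\in S}\langle\nabla_tF,\nabla_tF\rangle_M .
\end{align*}
The functions $LF$ and $\nabla_tF$ lie in $U^m$. They satisfy $\norm{LF}\le d/8$ and $\sum_t\norm{\nabla_tF}^2=2\langle F,LF\rangle\le d/4$. So each of the last two terms has absolute value at most $\nu(M)/4$.
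\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditions}]
Write $f=f_0+f_1$ with $f_0\in U$ and $f_1\perp U$, and let $\cE_i=f_i^\top Lf_i$. Then $f^\top Lf=\cE_0+\cE_1$ and $\norm{f_1}^2\le8\cE_1/d$. We bound the three terms of $f^\top L_xf$.

By (C1) and (C2), $\norm{L_x}\le2\gamma\sqrt d$. Hence
\[
\abs{f_1^\top L_xf_1}\le16\gamma\,\cE_1/\sqrt d .
\]

Next, apply Claim~\ref{clm:average} twice to the scalar function $x_s$. By (C4), $\nu(x_s)\le4\max_v\abs{\Phi^2x_s(v)}\le4\gamma/\sqrt d$. Since $\nabla_sf_0\in U$, Equation~\eqref{eqn:forms} gives
\[
\abs{f_0^\top L_xf_0}\le\frac12\sum_s\nu(x_s)\norm{\nabla_sf_0}^2\le4\gamma\,\cE_0/\sqrt d .
\]

For the cross term, let $F=(\nabla_sf_0)_{s\in S}\in U^d$, so that $\norm F^2=2\cE_0$. Let $M(v)$ be the matrix with $(s,s')$ entry $x_s(v)x_{s'}(v)$. By \eqref{eqn:forms}, $\norm{L_xf_0}^2=\langle F,F\rangle_M$. Since $(\Phi M)(v)=B_v^\top B_v/d$, condition (C3) and Claim~\ref{clm:average} give $\nu(M)\le2\gamma^2$. Thus $\norm{L_xf_0}\le2\gamma\sqrt{\cE_0}$, and
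\[
2\abs{f_1^\top L_xf_0}\le4\gamma\sqrt{8\cE_0\cE_1/d}\le6\gamma(\cE_0+\cE_1)/\sqrt d .
\]
Adding the three bounds proves the lemma.
\end{proof}

\subsection{A Small Model of the Graph}

From now until the end of Section~\ref{sec:signs}, we assume the hypotheses of Theorem~\ref{thm:general}, and implied constants may depend on $r$ and $c$.

View $H$ as a subgroup of $\widehat H=K\times(\R/N\Z)^r$, and let vectors in $\R^r$ be added to the second factor. The map $\psi=(\phi_0,N\phi)$ is a homomorphism from $G$ to $\widehat H$. Let $Q=[0,1)^r$. Each element of $\widehat H$ is uniquely the sum of an element of $H$ and a vector in $Q$. In particular,
\[
\psi(v)=h(v)+\rho(v)\quad\text{with }\rho(v)\in Q .
\]
Define
\[
T=\{a\in H:\ \psi(s)=a+\delta\text{ for some }s\in S\text{ and }\delta\in(-1,1)^r\}.
\]
The element $a$ determines $s$ and $\delta$. Indeed, if $\psi(s)-\delta=\psi(s')-\delta'$, then $\phi_0(s-s')=0$ and $\norm{\phi(s-s')}_\T<2/N$. Separation gives $s=s'$, and then $\delta=\delta'$ because $N\ge4$. We write $s=\sigma(a)$ and $\delta=\delta(a)$. The same argument with $s'=0$ and $\delta'=0$ shows that $0\notin T$.

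Also $T=-T$, and each $s\in S$ has at most $2^r$ preimages under $\sigma$. So $\abs T\le2^rd$. Our model is the Cayley graph
\[
Y=X(H,T).
\]

\begin{lemma}\label{lem:model}
For $v\in G$, let $T(v)=\{a\in T:\rho(v)+\delta(a)\in Q\}$. Then $\sigma$ maps $T(v)$ bijectively onto $S$, and every $a\in T(v)$ satisfies
\[
h(v+\sigma(a))=h(v)+a,\qquad\rho(v+\sigma(a))=\rho(v)+\delta(a).
\]
In particular, $h$ maps the neighbors of $v$ in $X$ to distinct neighbors of $h(v)$ in $Y$.
\end{lemma}

\begin{proof}
For $a\in T(v)$ we have $\psi(v+\sigma(a))=(h(v)+a)+(\rho(v)+\delta(a))$. Uniqueness of the decomposition gives both formulas. The first shows that $\sigma$ is injective on $T(v)$. Given $s\in S$, put $a=h(v+s)-h(v)$ and $\delta=\rho(v+s)-\rho(v)$. Then $\psi(s)=a+\delta$, so $a\in T(v)$ and $\sigma(a)=s$.
\end{proof}

Thus every signing $y$ of $Y$ defines a signing $x(u,v)=y(h(u),h(v))$ of $X$. The next two lemmas remove $n$ from conditions (C1)--(C4).

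For $z\in\mathbb C^T$, let $A_y(z)$ be the $H\times H$ matrix whose $(j,j+a)$ entry is $z_a\,y(j,j+a)$ for $a\in T$, with all other entries zero.

\begin{lemma}\label{lem:lift}
$\norm{A_x}\le2\max_{z\in\{\pm1\}^T}\norm{A_y(z)}$.
\end{lemma}

\begin{proof}
All coordinates of $\rho(v)$ and $\delta(a)$ are multiples of $1/n$. Consider the finite group $\Gamma=G\times(\frac1n\Z/2\Z)^r$ and its elements $\tau(a)=(\sigma(a),\delta(a))$. Define an operator on functions on $H\times\Gamma$ by
\[
(\widetilde AF)(j,g)=\sum_{a\in T}y(j,j+a)\,F(j+a,\,g+\tau(a)).
\]
Embed $G$ into $H\times\Gamma$ by $\iota(v)=(h(v),v,\rho(v))$. If $a\in T(v)$, then $\iota(v)+(a,\tau(a))=\iota(v+\sigma(a))$ by Lemma~\ref{lem:model}. If $a\notin T(v)$, then some coordinate of $\rho(v)+\delta(a)$ lies in $(-1,0)\cup[1,2)$. It is not congruent modulo $2$ to a point of $[0,1)$, so $\iota(v)+(a,\tau(a))\notin\iota(G)$. Therefore $A_x$ is the principal submatrix of $\widetilde A$ indexed by $\iota(G)$.

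For a character $\chi$ of $\Gamma$, the functions $F(j,g)=f(j)\chi(g)$ form an invariant subspace. On it, $\widetilde A$ acts as $A_y(z)$ with $z_a=\chi(\tau(a))$. These subspaces give an orthogonal decomposition, so $\norm{A_x}\le\|\widetilde A\|\le\max_{\abs{z_a}=1}\norm{A_y(z)}$. The real and imaginary parts of such a $z$ lie in $[-1,1]^T$. On this cube, the convex function $\norm{A_y(\cdot)}$ is maximized at a vertex.
\end{proof}

Let $S_3$ be the set of sums of at most three elements of $S$. The \emph{pattern} of a vertex $v$ is the function $g\mapsto h(v+g)$ on $S_3$. The quantities in (C2)--(C4) depend only on $y$, on $s$, and on the pattern of $v$.

\begin{lemma}\label{lem:patterns}
There are at most $\abs H(\abs{S_3}+1)^r=d^{O(1)}$ distinct patterns.
\end{lemma}

\begin{proof}
We have $h(v+g)=h(v)+h(g)+\lfloor\rho(v)+\rho(g)\rfloor$. So the pattern is determined by $h(v)$ and the $r$ sets $\{g\in S_3:\rho_i(v)+\rho_i(g)\ge1\}$. For each coordinate $i$, these sets are nested as $v$ varies, so there are at most $\abs{S_3}+1$ of them.
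\end{proof}

\subsection{Constructing the Signs}\label{sec:signs}

The sets $T(v)$ are cut out of $T$ by boxes. We use the usual dyadic decomposition, whose proof is recalled in the appendix. Let
\[
\ell=(2\lceil\log_2\abs T\rceil+2)^r=O(\log^rd).
\]

\begin{fact}\label{fac:dyadic}
One can construct in polynomial time a family $\cJ$ of nonempty subsets of $T$ with two properties. Each $a\in T$ belongs to at most $\ell$ members of $\cJ$. For each axis-parallel box $R\subseteq\R^r$, the set $\{a\in T:\delta(a)\in R\}$ is a disjoint union of at most $\ell$ members of $\cJ$.
\end{fact}

Define linear maps $P$ and $W$ on $\R^{E(Y)}$ by
\[
(Py)(j,J)=\sum_{a\in J}y(j,j+a),\qquad
(Wy)(j,b,J)=\sum_{a\in J}y(j+a,\,j+a+b),
\]
where $j\in H$, $b\in T$ and $J\in\cJ$.

We bound their column norms. An oriented edge $(i,i+b)$ of $Y$ occurs once in $(Py)(i,J)$ for each $J\ni b$, and nowhere else in $Py$. This gives at most $\ell$ coordinates. It occurs once in $(Wy)(i-a,b,J)$ for each $a\in T$ and $J\ni a$, and nowhere else in $Wy$. This gives at most $\ell\abs T$ coordinates. An edge has two orientations, so the columns of $P$ and $W$ have norms at most
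\[
\beta_P=2\lceil\sqrt\ell\,\rceil\quad\text{and}\quad\beta_W=2\lceil\sqrt{\ell\abs T}\,\rceil,
\]
respectively.

\paragraph*{The algorithm}
Apply Theorem~\ref{thm:gsw} to the columns of
\[
\frac12\begin{pmatrix}I\\ P/\beta_P\\ W/\beta_W\end{pmatrix},
\]
which have norm less than $1$, and output the resulting signing $y$ of $Y$.

This is a rational matrix of size $\poly(d)$, and it can be built in time $\poly(d,\log n)$.\footnote{The walk can be run in exact rational arithmetic. Each step direction solves a linear system formed from the input, and each step multiplies the common denominator of the current point by an integer with $\poly(d)$ bits. Rational probabilities can be sampled exactly in expected polynomial time.} With $\kappa=2\sqrt{40}$,
\begin{equation}\label{eqn:subg}
y,\quad Py/\beta_P,\quad Wy/\beta_W\quad\text{are each $\kappa$-subgaussian.}
\end{equation}
In the next three lemmas, $\gamma\ge1$ is a sufficiently large constant depending only on $r$ and $c$.

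\begin{lemma}\label{lem:c1}
Condition (C1) fails with probability at most $e^{-d}$.
\end{lemma}

\begin{proof}
Fix $z\in\{\pm1\}^T$. For $u,w\in\R^H$ of norm at most $1$, we have $u^\top A_y(z)w=\langle\theta,y\rangle$, where
\[
\theta_{\{j,j+a\}}=z_au_jw_{j+a}+z_{-a}u_{j+a}w_j .
\]
Let $\Theta$ be the set of these vectors. It contains $0$, and each $\theta\in\Theta$ has $\norm\theta^2\le2\sum_{i,j}u_i^2w_j^2\le2$.

For a standard Gaussian vector $g\in\R^{E(Y)}$, we have $\sup_{\theta\in\Theta}\langle\theta,g\rangle=\norm{A_g(z)}$. Order $H$ arbitrarily. The upper and lower triangular parts of $A_g(z)$ each satisfy the hypothesis of Theorem~\ref{thm:bvh} with $D=\abs T$. Hence
\[
\E\norm{A_g(z)}=O\big(\sqrt{\abs T}+\sqrt{\log\abs H}\big)=O(\sqrt d).
\]
Apply Theorem~\ref{thm:tal} to $y$ with $t^2=\abs T+d$. We get $\norm{A_y(z)}=O(\sqrt d)$ except with probability $e^{-\abs T-d}$. A union bound over the $2^{\abs T}$ choices of $z$ and Lemma~\ref{lem:lift} finish the proof.
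\end{proof}

\begin{lemma}\label{lem:c3}
For fixed $v$, condition (C3) fails with probability at most $e^{-d}$.
\end{lemma}

\begin{proof}
For unit vectors $u,w\in\R^S$,
\[
u^\top B_vw=\sum_{t,s\in S}u_tw_s\;y\big(h(v+t),\,h(v+t+s)\big).
\]
By Lemma~\ref{lem:model}, applied at $v$ and at $v+t$, the ordered pair $(h(v+t),h(v+t+s))$ determines $(t,s)$. So each edge of $Y$ occurs at most twice, and the sum equals $\langle\theta,y\rangle$ with $\norm\theta^2\le2$.

The unit sphere of $\R^S$ has a $1/4$-net of size at most $9^d$. The norm $\norm{B_v}$ is at most twice the maximum of $\abs{u^\top B_vw}$ over pairs from the net. By \eqref{eqn:tail}, the failure probability is at most $2\cdot81^d\exp(-\gamma^2d/(16\kappa^2))\le e^{-d}$.
\end{proof}

\begin{lemma}\label{lem:c24}
For fixed $v$ and $s$, each of (C2) and (C4) fails with probability at most $2e^{-\Omega(d/\ell^2)}$.
\end{lemma}

\begin{proof}
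By Lemma~\ref{lem:model},
\[
\sum_{t\in S}x_t(v)=\sum_{a\in T:\ \delta(a)\in Q-\rho(v)}y(h(v),h(v)+a).
\]
By Fact~\ref{fac:dyadic}, this is a sum of at most $\ell$ distinct coordinates of $Py$. By \eqref{eqn:subg}, it is subgaussian with parameter $\kappa\beta_P\sqrt\ell=O(\ell)$. The bound for (C2) follows from \eqref{eqn:tail}.

For (C4), fix $u\in G$. Lemma~\ref{lem:model} matches each $t\in S$ with the unique pair $a\in T(u)$, $b\in T(u+t)$ such that $\sigma(a)=t$ and $\sigma(b)=s$. The conditions $a\in T(u)$ and $b\in T(u+\sigma(a))$ together say that $\delta(a)$ lies in the box
\[
R_{u,b}=(Q-\rho(u))\cap(Q-\rho(u)-\delta(b)).
\]
Therefore
\[
\sum_{t\in S}x_s(u+t)=\sum_{b\in\sigma^{-1}(s)}\ \sum_{a\in T:\ \delta(a)\in R_{u,b}}y\big(h(u)+a,\,h(u)+a+b\big).
\]
This is a sum of at most $2^r\ell$ distinct coordinates of $Wy$, all with first index $h(u)$.

Now sum over $u=v+t'$ with $t'\in S$. The labels $h(v+t')$ are distinct, so we obtain a sum of at most $2^r\ell d$ \emph{distinct} coordinates of $Wy$. It is subgaussian with parameter $\kappa\beta_W\sqrt{2^r\ell d}=O(\ell d)$. Apply \eqref{eqn:tail} with threshold $d^{3/2}$.
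\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
It suffices to check (C2)--(C4) at one vertex of each pattern. By Lemmas~\ref{lem:patterns} and~\ref{lem:c1}--\ref{lem:c24}, all four conditions hold except with probability
\[
d^{O(1)}\exp\big(-\Omega(d/\log^{2r}d)\big).
\]
This is at most $e^{-\sqrt d}$ once $d\ge d_0(r,c)$, and then Lemma~\ref{lem:conditions} applies. For $d<d_0$, every signing has error at most $1\le\sqrt{d_0/d}$.
\end{proof}

\subsection{Finding a Separating Map}

It remains to separate the generators of a circulant graph with $N$ independent of $n$. The following claim, proved in the appendix, holds for every modulus.

\begin{claim}\label{clm:unit}
Let $g\in\Z_n\setminus\{0\}$, let $N\ge4$, and let $\xi$ be a uniformly random unit of $\Z_n$. Then $\Pr(\norm{\xi g/n}_\T<2/N)\le20/\sqrt N$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $d\ge6400$, since otherwise any partition has error $O(1/\sqrt d)$. Take $K$ trivial, $r=1$, $N=6400d^4\le d^5$, and $\phi(v)=\xi v/n$ for a random unit $\xi$. Rejection sampling produces such a unit in $O(\log n)$ expected trials.

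By Claim~\ref{clm:unit}, the map fails to be $N$-separating with probability at most $2d^2\cdot20/\sqrt N=1/2$. We test this on $\Delta$ and resample until it succeeds. Then we apply Theorem~\ref{thm:general} with $c=5$. The graph $Y$ has at most $Nd=O(d^5)$ edges.
\end{proof}

\section{An Explicit Partition of Generators That Form a Generalized Arithmetic Progression}\label{sec:gap}

In this section we prove Theorem~\ref{thm:gap}. Let $x_m=\varepsilon_{m_1}\cdots\varepsilon_{m_r}$. Fix a character $\chi$ of $G$, and let
\[
f_m=1-\operatorname{Re}\chi(a_m)=\tfrac12\abs{1-\chi(a_m)}^2 .
\]
The eigenvalues of $L$ and $L_x$ at $\chi$ are $2\sum_mf_m$ and $2\sum_mx_mf_m$. We compare both sums with $\max_mf_m$, using two classical facts.

First, $|\sum_{j<l}\varepsilon_je^{ij\theta}|\le5\sqrt l$ for all $l\ge1$ and all real $\theta$ \cite{Sha51,Rud59}. Multiplying over the coordinates gives
\begin{equation}\label{eqn:rs}
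\Big|\sum_mx_m\cos(\theta_0+m_1\theta_1+\dots+m_r\theta_r)\Big|\le\Lambda:=5^r\sqrt k
\qquad\text{for all }\theta_0,\dots,\theta_r\in\R .
\end{equation}
Second, if $F(\lambda)$ is a finite sum of terms $c_je^{it_j\lambda}$ with real frequencies $\abs{t_j}\le t^*$, then $\sup_\R\abs{F'}\le t^*\sup_\R\abs F$. This is Bernstein's inequality \cite[Chapter 11]{Boa54}.

\begin{lemma}\label{lem:num}
$\abs{\sum_mx_mf_m}\le2\Lambda\max_mf_m$.
\end{lemma}

\begin{proof}
By \eqref{eqn:rs}, the left side is at most $2\Lambda$. So we may assume $\max_mf_m<1$. Then $\chi(a_m)=e^{it_m}$ with $\abs{t_m}<\pi/2$. Every second difference
\[
t_{m+e_i+e_j}-t_{m+e_i}-t_{m+e_j}+t_m\qquad(i=j\text{ allowed})
\]
is a multiple of $2\pi$ of absolute value less than $2\pi$, and hence vanishes. Thus $t_m$ is an affine function of $m$.

By \eqref{eqn:rs}, $F(\lambda)=\sum_mx_m\cos(\lambda t_m)$ is bounded by $\Lambda$ on $\R$. Let $t^*=\max_m\abs{t_m}$. Two applications of Bernstein's inequality give $\abs{F''}\le(t^*)^2\Lambda$. Since $F'(0)=0$,
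\[
\Big|\sum_mx_mf_m\Big|=\abs{F(0)-F(1)}\le\tfrac12\Lambda(t^*)^2\le2\Lambda(1-\cos t^*)=2\Lambda\max_mf_m .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:den}
$\max_mf_m\le\frac{40^r}{k}\sum_mf_m$.
\end{lemma}

\begin{proof}
It suffices to treat $r=1$ and then apply that case in one coordinate after another. Fix an index $m$. Reversing the progression if necessary, assume $m\ge(k-1)/2$.

For $0\le j\le m/2$ we have $a_m=2a_{m-j}-a_{m-2j}$. The function $\abs{1-\chi(\cdot)}$ is even and subadditive, so $\sqrt{f_m}\le2\sqrt{f_{m-j}}+\sqrt{f_{m-2j}}$. By Cauchy--Schwarz, $f_m\le5(f_{m-j}+f_{m-2j})$. There are at least $k/4$ such values of $j$. Summing over them gives $kf_m/4\le10\sum_lf_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The two lemmas give $\abs{\sum_mx_mf_m}\le2\cdot200^rk^{-1/2}\sum_mf_m$ for every $\chi$. The characters diagonalize both $L$ and $L_x$, so the theorem follows.
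\end{proof}

\section{Generalizations to Other Abelian Cayley Graphs}\label{sec:cayley}

Gavva and Zhang \cite[Section 5]{GZ25} also partition Cartesian and tensor products of graphs $X(\Z_n,\pm\{1,\dots,k_i\})$. Theorem~\ref{thm:general} lets us allow arbitrary generators.

\begin{theorem}\label{thm:cayley}
Let $X(G,S)$ be any Cayley graph of degree $d\ge1$, where $G$ is given in one of the following forms:
\begin{enumerate}
\item $G=\Z_{n_1}\times\dots\times\Z_{n_r}$, with $r$ fixed;
\item $G=\Z_q^m$, with $q$ prime and $m$ arbitrary.
\end{enumerate}
A randomized algorithm with expected running time $\poly(d,\log\abs G)$ outputs a description of an edge partition whose error is $O(1/\sqrt d)$ with probability at least $1-e^{-\sqrt d}$. The side of an edge can be computed from the description in time $\poly(\log\abs G)$. The constants and polynomials depend on $r$ in case 1 and are absolute in case 2.
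\end{theorem}

\begin{proof}
As before, assume $d\ge6400$. In each case we give a random pair $(\phi_0,\phi)$ that is $N$-separating with probability at least $1/2$. We resample until it is, and then apply Theorem~\ref{thm:general}.

In case 1, take $K$ trivial, $N=6400d^4$, and $\phi(v)=(\xi_iv_i/n_i)_{i\le r}$ with independent random units $\xi_i$. For each $g\in\Delta$, apply Claim~\ref{clm:unit} to one nonzero coordinate of $g$. The failure probability is at most $1/2$, and $N^r\le d^{5r}$.

In case 2 we take $r=1$. Suppose first that $q\ge16d^2$. Let $K$ be trivial, $N=32d^2$, and $\phi(v)=\langle\xi,v\rangle/q$ with $\xi$ uniform in $\Z_q^m$. For $g\ne0$, the value $\phi(g)$ is uniform on the multiples of $1/q$. So the failure probability is at most $2d^2(4/N+1/q)\le1/2$.

Now suppose $q<16d^2$. Let $t$ be the least integer with $q^t\ge4d^2$, so that $q^t\le64d^4$. Take $K=\Z_q^t$, a uniformly random linear map $\phi_0:G\to K$, $\phi=0$, and $N=4$. The failure probability is at most $2d^2q^{-t}\le1/2$. In both subcases, $\abs KN\le d^5$.
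\end{proof}

The theorem does not cover all finite abelian groups with a uniform constant. For instance, in $\Z_{2^m}^m$ our construction may need a torus of growing dimension to separate the elements of order two. We leave that case open.

\appendix

\section{Missing Proofs in Sections \ref{sec:prelim} and \ref{sec:alg}}

\begin{proof}[Proof of Fact~\ref{fac:lower}]
Let the graph have $n$ vertices. The effective resistances of its $nd/2$ edges sum to the rank of $L$. The rank is at least $n/2$ because no vertex is isolated. This gives the first statement.

Each column of $L_x$ has norm at least $\sqrt d$, so $\norm{L_x}\ge\sqrt d$. A signing with error $\epsilon$ has $\norm{L_x}\le\epsilon\norm L\le2d\epsilon$. This gives the second.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fac:dyadic}]
Let $p=\lceil\log_2\abs T\rceil$. For each coordinate $i$, rank the elements of $T$ by $\delta_i$, breaking ties arbitrarily, and consider the dyadic intervals of ranks. Each element lies in $p+1$ of them. Every interval of ranks is a disjoint union of at most $2(p+1)$ of them.

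Let $\cJ$ consist of the nonempty sets obtained by choosing one dyadic interval for each coordinate and intersecting. A box imposes an interval of ranks in each coordinate. Both properties follow by taking products over the $r$ coordinates.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:unit}]
Let $m\ge2$ be the order of $g$. Reduction modulo $m$ is a surjective homomorphism between the unit groups. So $\xi g/n$ is uniform, modulo $1$, on the $\varphi(m)$ reduced fractions with denominator $m$, where $\varphi$ is Euler's function. If $m\le N/2$, the probability in question is zero.

Suppose $m>N/2$, and let $\omega(m)$ be the number of prime divisors of $m$. By inclusion--exclusion, at most $2\varphi(m)/N+2^{\omega(m)}$ integers in $[1,2m/N]$ are coprime to $m$. Moreover,
\[
\frac{2^{\omega(m)}\sqrt m}{\varphi(m)}\le\prod_{p\mid m}\frac{2\sqrt p}{p-1}
\le2\sqrt2\cdot\sqrt3\cdot\frac{\sqrt5}{2}<6,
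\]
since the factors with $p\ge7$ are less than $1$. Counting fractions near $0$ and near $1$, the probability is at most
\[
\frac4N+\frac{12}{\sqrt m}\le\frac{2+12\sqrt2}{\sqrt N}\le\frac{20}{\sqrt N}.\qedhere
\]
\end{proof}

\end{document}
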